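# Maximal Causal Emergence of Nonlinear Stochastic Iteration Systems up to a Logarithmic Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal emergence is quantified by maximizing the effective information ($EI$) of a macro dynamics over coarse-graining strategies. Formulas for this maximum are known for linear Gaussian systems and linear strategies, while for nonlinear systems it has been sought numerically. We determine it, up to a logarithmic error, for every Markov system with finite $EI$. The maximum is taken over all measurable maps to $\mathbb R^k$ and all measurable macro dynamics with additive Gaussian noise. The noise covariance must dominate the one-step prediction error, and the macro level inherits the micro-level intervention. Let $D_t(y)$ be the information about a state $y$ that survives $t$ rounds of running the system backward and then forward. We prove that the largest effective information per macro dimension is within $10\ln(3+EI)+13$ of
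$$\frac1k\,\mathbb E\min_{t\ge1}\Big[D_t(Y)+\frac k2\ln t\Big],$$
where $Y$ is the effect of the intervention. The order of the error is optimal for this formula. Near-optimal strategies come from a random projection. For reversible continuous-time processes sampled in equilibrium, their macro dynamics is the identity plus noise; in general it may be irregular. When the transition operator is compact, we also give an upper bound in terms of its singular values, with a nearly matching lower bound for homogeneous systems. We apply the formula to linear systems, noisy volume-preserving maps of the torus and diffusions.

*Keywords:* Causal Emergence, Effective Information, Nonlinear Stochastic Iteration System, Coarse-graining, Singular Values.

## 1 Introduction

A system with many degrees of freedom can often be described by a few variables that obey a more reliable law. Hoel, Albantakis and Tononi [1, 2] made this quantitative by comparing effective information before and after coarse-graining, and Chvykov and Hoel [3] carried the comparison to continuous variables. Its outcome depends on the coarse-graining. The quantity that belongs to the system itself is the maximum over all strategies.

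Liu, Yuan and Zhang [4] studied this maximum for linear iteration systems with Gaussian noise and linear strategies, and expressed it through eigenvalues. They list nonlinear systems and continuous time as the main cases left open. Later work proposed singular values as a substitute for the maximization, for Markov chains [5] and for Gaussian systems [6]. For nonlinear systems, [4, 6] substitute the Jacobian into the linear formulas.

The other approach is numerical. The Neural Information Squeezer and its successor [7, 8] train a nonlinear encoder together with a macro dynamics that has Gaussian noise. Related methods learn reduced variables from the information bottleneck [9] or from the algebra that the variables generate [10]. As [4] points out, training gives no indication of how far a learned strategy is from the best one. To our knowledge, no formula for the optimum has been available for general nonlinear systems, even to leading order.

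This paper gives such a formula (Theorem 3.1). It holds for every Markov system with finite effective information, and its error is logarithmic in that information. The competing macro systems are all measurable ones with additive Gaussian noise that covers their prediction error, evaluated under the intervention inherited from the micro level. The formula replaces the optimization over maps to $\mathbb R^k$ by a minimization over one number, a time. Theorem 5.1 then shows that singular values nearly determine the optimum for homogeneous systems, and an example shows that they do not in general.

Several of our tools come from the geometry of random walks. Inequality (3.4) is Ball's Markov type inequality [11]. Bounding distances between transition probabilities by entropy increments follows [12, 13]. The estimate for random projections follows Kaufman [14] and Falconer and Howroyd [15], and Gaussian projections of heat kernels appear in [16]. Theorem 5.1 uses spectral embeddings as in [17] and plane waves as in Kröger [18]. The closest geometric results we know are those of Krauthgamer and Lee [19], who relate the volume growth of a graph to the dimension of a lattice containing it, and of Lee [20], who relates the spectral dimension of a random network to the volume growth of its Hilbert space embeddings. Those results concern a single growth exponent. Here $k$ is prescribed, and the loss of information may vary arbitrarily with the time scale and the state.

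## 2 Basic Notions and Problem Formulation

### 2.1 Stochastic iteration system

A system is a Markov kernel $K$ on a standard Borel space $\mathcal X$ together with an intervention distribution $\mu$. The leading example is
$$x_{t+1}=f(x_t)+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\Sigma),\tag{2.1}$$
on $\mathbb R^n$, with $f$ measurable and $\mu$ uniform on $[-L/2,L/2]^n$. Finite Markov chains and sampled continuous-time processes are also included.

We write $X\sim\mu$ for the cause, $Y\sim K(X,\cdot)$ for its effect, and $\nu$ for the law of $Y$. Logarithms are natural and $\ln^+=\max(\ln,0)$. Throughout, we assume that the mutual information $I(X;Y)$ is finite. Then $(X,Y)$ has a density $\kappa$ with respect to $\mu\otimes\nu$. Statements about individual states hold almost everywhere.

### 2.2 Coarse-graining and macro dynamical system

**Definition 2.1** (Macro system). A $k$-dimensional macro system consists of a Borel coarse-graining $\phi:\mathcal X\to\mathbb R^k$ and a macro dynamics
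$$u_{t+1}=F(u_t)+\varepsilon_{M,t},\qquad \varepsilon_{M,t}\sim\mathcal N(0,\Sigma_M),\tag{2.2}$$
with $F$ Borel and $\Sigma_M$ positive definite, such that
$$\mathbb E[ee^T]\preceq\Sigma_M,\qquad e=\phi(Y)-F(\phi(X)).\tag{2.3}$$

Condition (2.3) prevents the model from claiming less noise than its actual prediction error. For $f(x)=Ax$, $\phi(x)=Wx$ and $WA=A_MW$, the choice $F(u)=A_Mu$, $\Sigma_M=W\Sigma W^T$ gives the macro system of [4].

Some restriction on the form of the macro noise is necessary. If every transition kernel were allowed, a Borel injection of $\mathcal X$ into $\mathbb R$ would retain all the information, and the maximization would be trivial.

### 2.3 The echo chain

Starting from an effect $y$, sample a cause from its posterior distribution, and then sample a new effect of that cause. This defines a kernel $R$ with the symmetric density
$$r_1(y,z)=\int\kappa(x,y)\kappa(x,z)\,\mu(dx)$$
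with respect to $\nu$. We call the stationary reversible chain $(Y_t)_{t\in\mathbb Z}$ with kernel $R$ the *echo chain*. Thus $Y_0$ and $Y_1$ are conditionally independent effects of a common cause. As an operator on $L^2(\nu)$, $R=K^*K$, where $(Kg)(x)=\mathbb E[g(Y)\mid X=x]$. Let $r_t$ be the density of $R^t$.

**Definition 2.2** (Surviving information). For integers $t,k\ge1$, put
$$D_t(y)=D_{KL}\big(R^t(y,\cdot)\,\|\,\nu\big),\qquad \Lambda_k=\mathbb E\,\min_{t\ge1}\Big[D_t(Y)+\frac k2\ln t\Big].\tag{2.4}$$

By data processing, $D_t(y)$ is nonincreasing in $t$, and
$$I_t:=\mathbb ED_t(Y)=I(Y_0;Y_t)\le I(X;Y).$$
The minimum in (2.4) is inside the expectation, so each state has its own best time.

## 3 Effective information and causal emergence

### 3.1 Effective information

The effective information of the micro system and that of a macro system are
$$EI=I(X;Y),\qquad EI_M=I\big(\phi(X);\,F(\phi(X))+\varepsilon_M\big),\tag{3.1}$$
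where $\varepsilon_M\sim\mathcal N(0,\Sigma_M)$ is independent of $X$.

The macro intervention in (3.1) is the image of the micro intervention; see [21] for a discussion of this consistency requirement. In [4, 7, 8] the macro-state is instead drawn from a new box, which is why [4] needs a parameter $\eta$ to limit rescaling. In (3.1), an invertible linear change of macro coordinates leaves $EI_M$ unchanged. We call a macro system *normalized* if $\Sigma_M=I$, and every macro system can be normalized in this way.

### 3.2 Causal emergence

Following [4], we average over dimensions.

**Definition 3.1** (Maximal causal emergence). Let $\mathcal J_k^*=\sup EI_M/k$, where the supremum is over all $k$-dimensional macro systems. When the micro-state has $n$ coordinates, the maximal causal emergence is
$$\Delta\mathcal J_k^*=\mathcal J_k^*-\frac{EI}{n}.\tag{3.2}$$

### 3.3 Some bounds related to causal emergence

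For a map $\Phi$ from $\mathcal X$ to a separable Hilbert space, define its energy by
$$\mathcal E(\Phi)=\tfrac12\,\mathbb E\|\Phi(Y_0)-\Phi(Y_1)\|^2 .$$
This is the mean conditional variance of $\Phi(Y)$ given $X$. Hence, for any predictor $g$,
$$\mathcal E(\Phi)\le\mathbb E\|\Phi(Y)-g(X)\|^2.\tag{3.3}$$
In particular, $\mathcal E(\phi)\le k$ for a normalized macro system. We also have
$$\mathbb E|\phi(Y_0)-\phi(Y_t)|^2\le 2t\,\mathcal E(\phi).\tag{3.4}$$
For bounded $\phi$, this is the operator inequality $1-R^t\preceq t(1-R)$ applied to each coordinate. The general case follows by truncating the coordinates and using Fatou's lemma.

The first lemma bounds $EI_M$ whenever an auxiliary state locates the macro-state approximately.

**Lemma 3.1.** *Consider a normalized macro system. Let $J\in\{0,1,\dots\}$ be a function of $Y$ with finite mean, and draw a state $Z$ from a kernel $Q(Y,\cdot)$. Suppose that $v\ge1$ and*
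$$\mathbb E\big[|\phi(Y)-\phi(Z)|^2\,\mathbf 1_{J=j}\big]\le kv2^j\quad\text{for all }j.$$
*Then*
$$EI_M\le \mathbb ED_{KL}\big(Q(Y,\cdot)\|\nu\big)+\frac k2\big(\ln 12v+\mathbb EJ\ln2\big)+\Big(1+\frac k2\Big)\big(1+\ln(1+\mathbb EJ)\big).$$

The second lemma produces a macro system from any embedding that spreads out the states at low energy. Put
$$\lambda_\Phi(y)=-\ln\int\Big(1+\tfrac12\|\Phi(y)-\Phi(z)\|^2\Big)^{-k/2}\nu(dz).$$

**Lemma 3.2.** *For every bounded measurable map $\Phi$ into a separable Hilbert space,*
$$k\mathcal J_k^*\ge\mathbb E\lambda_\Phi(Y)-\frac k2\ln\big(6e(1+\mathcal E(\Phi))\big).$$
*If $\mu=\nu$ and $K$ is self-adjoint and positive semidefinite, this remains true when only macro systems with $F(u)=u$ are allowed.*

Both lemmas are proved in Appendix A. We apply the second to
$$\Phi_T(y)=\Big(\sqrt{r_1(y,\cdot)},\dots,\sqrt{r_T(y,\cdot)}\Big)\in L^2(\nu)^T.\tag{3.5}$$
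The squared distance between two states in this embedding measures how long the echo chain can tell them apart.

**Lemma 3.3.** *For every $T$, $\mathcal E(\Phi_T)\le EI$.*

The functions $\lambda_{\Phi_T}$ are nonnegative and increase with $T$. Let $\lambda$ be their limit, and write
$$\ell=\ln(3+EI).$$

**Lemma 3.4.** $\Lambda_k\le\mathbb E\lambda(Y)+k\,(9.5\,\ell+11)$.

These two lemmas are proved in Appendix B.

### 3.4 Causal emergence maximization

**Theorem 3.1** (Formula for the maximal causal emergence). *For every system with $EI<\infty$ and every $k\ge1$,*
$$\frac{\Lambda_k}{k}-10\,\ell-13\;\le\;\mathcal J_k^*\;\le\;\frac{\Lambda_k}{k}+\frac32\,\ell+6.\tag{3.6}$$
*In particular, when the micro-state has $n$ coordinates,*
$$\Big|\Delta\mathcal J_k^*-\Big(\frac{\Lambda_k}{k}-\frac{EI}{n}\Big)\Big|\le10\ln(3+EI)+13.$$
*If $\mu$ is stationary and $K$ is self-adjoint and positive semidefinite on $L^2(\mu)$, then (3.6) also holds for the supremum over macro systems with $F(u)=u$.*

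*Proof.* (1) *Upper bound.* Take a normalized macro system. Let $J(y)$ be the smallest $j\ge0$ that minimizes
$$D_{2^j}(y)+\frac k2\,j\ln2 .$$
Rounding $t$ up to a power of two shows that the mean of this minimum is at most $\Lambda_k+\frac k2\ln2$. Comparison with $j=0$ gives $\frac k2J(y)\ln2\le D_1(y)$, so $\mathbb EJ\le3EI$.

Set $Q(y,\cdot)=R^{2^{J(y)}}(y,\cdot)$. By (3.4), the hypothesis of Lemma 3.1 holds with $v=2$. Therefore
$$EI_M\le\Lambda_k+\frac k2\ln48+\frac{3k}2\big(1+\ln(1+3EI)\big)\le\Lambda_k+k\Big(\frac32\ell+6\Big).$$

(2) *Lower bound.* Apply Lemma 3.2 to $\Phi_T$, use Lemma 3.3, and let $T\to\infty$. Monotone convergence gives
$$k\mathcal J_k^*\ge\mathbb E\lambda(Y)-\frac k2\big(\ell+\ln 6e\big).$$
Lemma 3.4 now gives the lower bound in (3.6). The last assertion follows from the last assertion of Lemma 3.2. ∎

### 3.5 The conditions for causal emergence

The theorem has two direct consequences. First, a single time $t$ gives a bound for all macro systems:
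$$EI_M\le I_t+\frac k2\ln t+k\Big(\frac32\ell+6\Big).$$
Second, if
$$D_t(y)\ge k\Big(\frac{EI}{n}+\Delta-\frac12\ln t\Big)\quad\text{for all }t\text{ and }y,\tag{3.7}$$
then $\Delta\mathcal J_k^*\ge\Delta-10\ell-13$.

When $D_t$ does not depend on the state, (3.7) is necessary as well as sufficient, up to the error. Emergence of degree $\Delta$ then means that the graph of $D_t$ against $\ln t$ stays above a line of slope $-k/2$. In this case $\Lambda_k$ is the Legendre transform of that graph.

For a finite chain, $\Lambda_k$ can be computed to within $\frac k2\ln2$ by squaring the matrix $R$ repeatedly.

## 4 Results

We evaluate the formula in three cases. The first two use the following identity. For $\tau_1\ge\dots\ge\tau_n\ge1$ and $k\le n$,
$$\min_{t\in[1,\infty)}\Big[\frac12\sum_{i=1}^n\ln^+\frac{\tau_i}t+\frac k2\ln t\Big]=\frac12\sum_{i=1}^k\ln\tau_i.\tag{4.1}$$
The first $k$ summands give the lower bound, and $t=\tau_k$ attains it. Restricting $t$ to integers costs at most $\frac k2\ln2$.

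### 4.1 Linear systems

Let $f(x)=Ax$ in (2.1), with $\Sigma$ positive definite and $\mu=\mathcal N(0,L^2I)$. Let $s_1\ge\dots\ge s_n$ be the eigenvalues of $L^2A^T\Sigma^{-1}A$. Then $EI=\frac12\sum_i\ln(1+s_i)$.

In suitable linear coordinates, $\nu$ is standard Gaussian and the echo chain has independent autoregressive coordinates with correlations $\rho_i=s_i/(1+s_i)$. Since $1-\rho_i^{2t}$ is within a factor of two of $\min\{1,t/(1+s_i)\}$,
$$D_t(y)=\frac12\sum_i\big[-\ln(1-\rho_i^{2t})+\rho_i^{2t}(y_i^2-1)\big]=\frac12\sum_i\ln^+\frac{1+s_i}{t}+O(n+|y|^2).$$
By (4.1) and Theorem 3.1, for $k\le n$,
$$\Delta\mathcal J_k^*=\frac1{2k}\sum_{i\le k}\ln(1+s_i)-\frac1{2n}\sum_{i\le n}\ln(1+s_i)+O\Big(\frac nk+\ell\Big).\tag{4.2}$$

For invertible $A$ and large $L$, the main term tends to the singular value expression of [6]. If also $A$ is normal and $\Sigma=\sigma^2I$, this is the eigenvalue expression of [4] with $\eta=0$. Up to the stated error, nonlinear strategies therefore do not improve on these values.

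### 4.2 Noisy maps of the torus

Consider (2.1) modulo $1$ on the $n$-dimensional torus, with $\mu$ uniform and $\Sigma$ positive definite. Let $f$ be any measurable map that preserves $\mu$. Then $\nu$ is uniform, and the echo chain is the Gaussian random walk with covariance $2\Sigma$.

Let $\beta_i$ be the least $\beta$ such that $\mathbb Z^n$ contains $i$ linearly independent vectors $p$ with $p^T\Sigma p\le\beta^2$. These numbers are the successive minima of the lattice.

**Proposition 4.1.** *For $k\le n$,*
$$\Delta\mathcal J_k^*=\frac1k\sum_{i\le k}\ln^+\frac1{\beta_i}-\frac1n\sum_{i\le n}\ln^+\frac1{\beta_i}+O_n(\ell).$$

*Proof.* We claim that for $c>0$, the divergence of $\mathcal N(0,c\Sigma)$ modulo $1$ from the uniform law is
$$\sum_i\ln^+\frac1{\beta_i\sqrt c}+O_n(1).$$

By Fourier expansion, the density is at most $\sum_p e^{-2\pi^2c\,p^T\Sigma p}$. The number of $p\in\mathbb Z^n$ with $p^T\Sigma p\le\varrho^2$ is at most $2^{n-1}\prod_i(1+2\varrho/\beta_i)$ [22]. Summing over the shells between $\varrho=(j-1)/\sqrt c$ and $\varrho=j/\sqrt c$ gives the upper bound.

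For the lower bound, choose linearly independent $p_i$ with $p_i^T\Sigma p_i=\beta_i^2$, and keep those with $\beta_i\sqrt c<1$. The map $x\mapsto(p_i\cdot x\bmod1)_i$ sends the uniform law to the uniform law. Under the Gaussian law, its $i$th coordinate has entropy at most $\frac12\ln(2\pi e\,c\beta_i^2)$. Data processing and subadditivity of entropy prove the claim.

Taking $c=1$ gives $EI$, and taking $c=2t$ gives $D_t$. Apply (4.1) with $\tau_i=\max(1,\beta_i^{-2})$, and then Theorem 3.1. ∎

Two cases with $n=2$, $k=1$ and $\sigma\to0$ show that the Jacobian substitution of [4, Section 5.3] does not give the global optimum.

First let $\Sigma=\sigma^2I$, and let $f$ be a toral automorphism whose expanding eigenvalue has modulus $\chi$. The linear formula gives $\ln\chi$, which can be arbitrarily large. But $\beta_1=\beta_2=\sigma$, so $\Delta\mathcal J_1^*=O(\ln\ln\frac1\sigma)$ uniformly in $\chi$.

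Next let $f$ be the identity. Give the noise standard deviation $\sigma$ along a unit vector $v$ and $\sigma^2$ perpendicular to it.

- If $v$ is a coordinate direction, then $(\beta_1,\beta_2)=(\sigma^2,\sigma)$ and $\Delta\mathcal J_1^*\sim\frac12\ln\frac1\sigma$.
- If the slope of $v$ is the golden ratio, then $|p\cdot v|\ge c/|p|$ for nonzero integer vectors $p$. Hence $p^T\Sigma p\ge\frac12(c^2\sigma^2|p|^{-2}+\sigma^4|p|^2)\ge c\sigma^3$. By Minkowski's second theorem, $\beta_1\beta_2$ has order $\sigma^3$. Both minima thus have order $\sigma^{3/2}$, and $\Delta\mathcal J_1^*=O(\ln\ln\frac1\sigma)$.

These two systems have the same Jacobian, and their noise covariances differ only by a rotation.

### 4.3 Diffusion in continuous time

Let $(P_\tau)$ be a Markov semigroup that is reversible with respect to $\mu$, as for overdamped Langevin equations and birth–death processes in equilibrium. Sample it at lag $\delta$, so that $K=P_\delta$, and assume $EI<\infty$. Then $K=P_{\delta/2}^2$ is positive semidefinite and $R^t=P_{2\delta t}$. Thus
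$$\Lambda_k=\mathbb E\min_{t\ge1}\Big[D_{KL}\big(P_{2\delta t}(Y,\cdot)\|\mu\big)+\frac k2\ln t\Big],$$
and the lower bound holds with the macro dynamics $u_{t+1}=u_t+\varepsilon_{M,t}$.

Suppose, for example, that $D_{KL}(P_\tau(y,\cdot)\|\mu)=\frac d2\ln^+\frac1\tau+O(1)$, uniformly in $y$ and $\tau$. Then, as $\delta\to0$,
$$\mathcal J_k^*=\frac{\min(k,d)}{2k}\ln\frac1\delta+O\Big(\ln\ln\frac1\delta\Big).\tag{4.3}$$

Brownian motion on the Sierpiński gasket has this property, with $d=2\ln3/\ln5$. For $\tau\le1$, its heat kernel is bounded above and below by expressions of the form
$$c\,\tau^{-d/2}\exp\big[-c'(|y-z|^w/\tau)^{1/(w-1)}\big],\qquad w=\ln5/\ln2$$
[23]. Taking logarithms and integrating gives the hypothesis. The information per variable therefore begins to fall when $k$ exceeds the spectral dimension $d$.

## 5 Discussion

### 5.1 Maximal causal emergence from singular values

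Suppose that $K:L^2(\nu)\to L^2(\mu)$ is compact. Let $1=\zeta_1\ge\zeta_2\ge\cdots$ be its singular values, padded with zeros. Let $e_1=1,e_2,\dots$ be corresponding real orthonormal eigenfunctions of $R$.

Call the system *homogeneous* if, for every nonzero singular value, the sum of $e_i^2$ over its eigenspace is constant. This holds for finite chains with uniform intervention and a transitive symmetry group. For those chains, the $\zeta_i$ are the singular values of the transition matrix used in [5]. Put
$$\theta_m=\ln m+\frac k2\ln\frac1{1-\zeta_{m+1}^2}\in[0,\infty].$$

**Theorem 5.1** (Singular value formula). *There is an absolute constant $C$ such that, for every system with finite $EI$ and compact $K$, and every $k\ge1$,*
$$k\mathcal J_k^*\le\inf_{m\ge1}\big[\theta_m+Ck\ln\ln 8m\big].$$
*If the system is homogeneous, then also*
$$k\mathcal J_k^*\ge\inf_{m\ge1}\big[\theta_m-Ck\ln\ln 8m\big].$$

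The proof is in Appendix C. Write $\Theta_k=\min_m\theta_m$. Since $\ln m\le\theta_m$, homogeneous systems satisfy
$$\mathcal J_k^*=\frac{\Theta_k}k+O\big(\ln(1+k+\Theta_k)\big).$$
This error involves neither $EI$ nor the number of states.

Homogeneity cannot be dropped. Take $b^2$ states with the uniform intervention, partition them into $b$ blocks, and resample uniformly within the current block. Whatever the block sizes, there are $b$ singular values equal to $1$ and the rest vanish. With equal blocks, $\Lambda_k=EI=\ln b$. With $b-1$ singletons and one large block, $\Lambda_k=EI\to0$ as $b\to\infty$. By Theorem 3.1, the two values of $\mathcal J_1^*$ differ by $(1+o(1))\ln b$.

### 5.2 About the error term

The constants in (3.6) are not optimized, and they are too large for the theorem to be numerically informative on small systems. The theorem is exact to leading order along any family in which $\Lambda_k/k$ is large compared with $\ell$. The same holds for the emergence when $|\Lambda_k/k-EI/n|$ is large compared with $\ell$.

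The order of the error cannot be improved. Take the simple random walk, with uniform intervention, on $d$-regular expander graphs with $b\to\infty$ vertices. Here $d$ is fixed and $\zeta_2$ is bounded away from $1$ [24]. Theorem 5.1 with $m=1$ gives $\mathcal J_k^*=O(1)$.

On the other hand, $R^t(y,\cdot)$ is supported on at most $d^{2t}$ vertices, so $D_t\ge\ln b-2t\ln d$. Consequently
$$\Lambda_k\ge\min\Big\{\frac12\ln b,\ \frac k2\ln\frac{\ln b}{4\ln d}\Big\}.$$
Since $EI=\ln(b/d)$, we obtain $\Lambda_k/k-\mathcal J_k^*\ge\frac12\ln EI-O(1)$ for fixed $k$.

### 5.3 About the form of the macro dynamics

The upper bounds remain valid under any further restriction on $\phi$ and $F$, such as smoothness or a given network architecture. The lower bounds need more care.

Their proof constructs two summaries in $\mathbb R^k$: a random projection $w$ of an embedding such as (3.5), and its forecast $g(x)=\mathbb E[w(Y)\mid X=x]$. In the reversible, positive semidefinite case, $\phi=w$ and $F(u)=u$ suffice. In general, the proof merges the two summaries by storing the micro-state in the low-order digits of $w$. The resulting $\phi$ and $F$ can be highly irregular.

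This encoding can be avoided by doubling the dimension. Take $\phi=(w,g)$ and the linear dynamics $F(u,u')=(u',0)$. Use the covariance $\Sigma_M$ of Appendix A in the first block and a sufficiently large multiple of $I$ in the second. Then (2.3) holds and $EI_M$ is unchanged. We do not determine the optimum for irreversible systems when $F$ must be regular and the dimension must be exactly $k$.

## 6 Conclusion

For Markov systems with finite effective information, we have determined the maximal causal emergence over measurable macro systems with Gaussian noise, up to an error of order $\ln(3+EI)$. The answer depends only on how the echo chain loses information about each state. It contains the linear formulas as main terms and covers sampled continuous-time processes. For homogeneous systems with a compact transition operator, singular values give a second formula.

The results concern one-step prediction in mean square under the inherited intervention. They do not assert that the coarse-grained process is Markov. Two questions remain: the optimum over regular macro dynamics for irreversible systems, and whether another computable quantity determines $\mathcal J_k^*$ with a smaller error.

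## Appendix A. Effective information of macro systems

Let $N$ be a standard Gaussian vector in $\mathbb R^k$, independent of all other variables. For a random vector $W$, put
$$S(W)=I(W;W+N)=h(W+N)-h(N).$$
Then $EI_M=S\big(\Sigma_M^{-1/2}F(\phi(X))\big)$. We use three facts:
$$S(W)\le\tfrac k2\ln\big(1+\mathbb E|W-c|^2/k\big)\quad\text{for every constant }c,\tag{A.1}$$
$$S(W)\le S(C^{-1/2}W)+\tfrac12\ln\det C\quad\text{if }C\succeq I,\tag{A.2}$$
$$S(W)\le S(V)+\tfrac k2\ln6\quad\text{if }\mathbb E|W-V|^2\le k.\tag{A.3}$$

The first is the maximum entropy property of the Gaussian law. The second holds because $h(W+C^{1/2}N)\ge h(W+N)$.

For the third, write $N=N_1+N_2$ with independent Gaussian terms of covariance $I/2$. The vector $W+N$ is a function of the pair $(V+N_1,\,W-V+N_2)$. Hence
$$S(W)\le S(\sqrt2\,V)+S(\sqrt2\,(W-V)).$$
Apply (A.2) with $C=2I$ to the first term and (A.1) to the second.

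**Proof of Lemma 3.1.** Put $U=\phi(Y)$ and $p_j=\mathbb P(J=j)$. By (2.3) and (A.3), $EI_M\le S(U)+\frac k2\ln6$. The chain rule and data processing give
$$S(U)\le I(Y;J,Z)+I(U;U+N\mid J,Z).$$
The first term satisfies
$$I(Y;J,Z)\le H(J)+I(Y;Z\mid J)\le H(J)+\mathbb ED_{KL}\big(Q(Y,\cdot)\|\nu\big).$$
For the second, apply (A.1) conditionally with $c=\phi(Z)$, and use Jensen's inequality on each event $J=j$. This bounds it by
$$\frac k2\sum_jp_j\ln\Big(1+\frac{v2^j}{p_j}\Big)\le\frac k2\big(\ln2v+\mathbb EJ\ln2+H(J)\big).$$
Finally, the geometric law maximizes entropy for a given mean, so $H(J)\le1+\ln(1+\mathbb EJ)$. ∎

**Proof of Lemma 3.2.** Projecting $\Phi$ onto the first $d$ vectors of an orthonormal basis does not increase its energy. The corresponding functions $\lambda$ increase to $\lambda_\Phi$ as $d\to\infty$. We may therefore assume that $\Phi$ takes values in $\mathbb R^d$.

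Let $G$ be a $k\times d$ matrix of independent standard Gaussian variables. For fixed $G$, put
$$w=G\Phi,\qquad g(x)=\int w(y)K(x,dy),\qquad \Sigma_0=\operatorname{Cov}\big(w(Y)-g(X)\big),\qquad\Sigma_M=2(I+\Sigma_0).$$

*Construction of the macro system.* Choose a Borel injection $\iota:\mathcal X\to[0,1)$. Round each coordinate of $w(x)$ down to a multiple of $k^{-1/2}$, and add $k^{-1/2}\iota(x)$ to the first coordinate. The resulting map $\phi$ is injective and satisfies $|\phi-w|\le1$.

An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse [25, Section 15]. There is therefore a Borel map $F$ with $F\circ\phi=g$. The prediction error is
$$e=\big(w(Y)-g(X)\big)+(\phi-w)(Y),$$
so $\mathbb E[ee^T]\preceq2\Sigma_0+2I$, which is (2.3). Since $\operatorname{tr}(\Sigma_M^{-1}\Sigma_0)\le k$, (A.2) and (A.3) give
$$EI_M=S\big(\Sigma_M^{-1/2}g(X)\big)\ge S(w(Y))-\tfrac12\ln\det\Sigma_M-\tfrac k2\ln6.\tag{A.4}$$

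If $\mu=\nu$ and $0\preceq K\preceq1$, take instead $\phi=w$ and $F(u)=u$. For a linear combination $w_0$ of the coordinates of $w$,
$$\mathbb E\big(w_0(Y)-w_0(X)\big)^2=2\langle w_0,(1-K)w_0\rangle\le2\langle w_0,(1-K^2)w_0\rangle.$$
Thus $\mathbb E[ee^T]\preceq2\Sigma_0$, and (2.3) holds. As $X$ and $Y$ have the same law, $EI_M=S(\Sigma_M^{-1/2}w(Y))$, which is at least the right side of (A.4) by (A.2).

*Averaging over $G$.* We have $\mathbb E_G\operatorname{tr}\Sigma_0=k\,\mathcal E(\Phi)$, so
$$\mathbb E_G\,\tfrac12\ln\det\Sigma_M\le\tfrac k2\ln\big(2(1+\mathcal E(\Phi))\big).$$
Let $p$ be the density of $w(Y)+N$. Jensen's inequality in $N$ gives
$$h(w(Y)+N)\ge-\mathbb E_Y\ln\mathbb E_N\,p(w(Y)+N)=\tfrac k2\ln4\pi-\mathbb E_Y\ln\int e^{-|w(Y)-w(z)|^2/4}\,\nu(dz).$$
For every vector $b$, $\mathbb E_Ge^{-|Gb|^2/4}=(1+|b|^2/2)^{-k/2}$. Jensen's inequality in $G$ now yields
$$\mathbb E_GS(w(Y))\ge\mathbb E\lambda_\Phi(Y)-\tfrac k2\ln(e/2).$$
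Averaging (A.4) proves the lemma. ∎

## Appendix B. Surviving information and the embedding

**Proof of Lemma 3.3.** Let $Y_{-1}$ and $Y_0$ be conditionally independent effects of $X$. Continue the echo chain from $Y_0$, independently of $(X,Y_{-1})$ given $Y_0$. Let $q_t(X,\cdot)$ be the density of $Y_t$ given $X$ with respect to $\nu$.

Squared Hellinger distance is at most relative entropy. By (3.3), the energy of the $t$th component of (3.5) is therefore at most
$$\mathbb E\Big\|\sqrt{r_t(Y_0,\cdot)}-\sqrt{q_t(X,\cdot)}\Big\|^2\le I(Y_0;Y_t\mid X)=I_t-I(X;Y_t)\le I_t-I_{t+1}.$$
The last step uses the Markov relation $Y_{-1}\to X\to Y_t$. Summing over $t\le T$ gives at most $I_1\le EI$. ∎

The embedding will control the median of $\ln r_t(y,Y_t)$, whereas $D_t(y)$ is its mean. Rare transitions can make the mean much larger than the median. The next lemma removes their effect by increasing the time.

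**Lemma B.1.** *Let $a\ge0$ and $t\ge1$. Let $A$ be a measurable set such that*
$$\mathbb P\big(\ln r_t(y,Y_t)\le a\mid Y_0=y\big)\ge\tfrac12\quad\text{for }y\in A.$$
*Then, for every integer $m\ge1$,*
$$\mathbb E\big[\mathbf 1_A(Y)D_{mt}(Y)\big]\le\nu(A)(a+\ln m)+\frac{2(EI+1)}m.$$

*Proof.* Put $W_i=Y_{it}$, $\xi_i=\ln r_t(W_i,W_{i+1})$ and $\xi=\ln r_{mt}(W_0,W_m)$. Write $\mathbb E_y$ for expectation given $W_0=y$.

For $0\le i<m$, multiplying the path density by $e^{-\xi_i}$ cancels the factor that links $W_i$ to $W_{i+1}$. Without this factor, $W_{i+1}$ has law $\nu$, and hence so does $W_m$. Therefore
$$\mathbb E_y\,e^{\xi-\xi_i}\le\int r_{mt}(y,z)\,\nu(dz)=1.$$
Summing over $i$ and using Jensen's inequality, we obtain
$$D_{mt}(y)=\mathbb E_y\xi\le\ln m+\mathbb E_y\min_{0\le i<m}\xi_i.\tag{B.1}$$

For each $0\le l<m$,
$$\min_{0\le i<m}\xi_i\le a+\xi_l^+\,\mathbf 1\{\xi_0,\dots,\xi_{l-1}>a\}.$$
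Multiply by $\mathbf 1_A(W_0)$, take expectations, shift time by $l$, and average over $l$. This gives
$$\mathbb E\Big[\mathbf 1_A(W_0)\min_{0\le i<m}\xi_i\Big]\le a\,\nu(A)+\frac1m\,\mathbb E[M\xi_0^+],\tag{B.2}$$
where
$$M=\#\{l\ge0:\ W_{-l}\in A,\ \ \xi_{-l},\dots,\xi_{-1}>a\}.$$

Given $(W_0,W_1)$, the sequence $W_0,W_{-1},\dots$ is a Markov chain with kernel $R^t$, by reversibility. Whenever an index $l$ is counted in $M$, the symmetry of $r_t$ gives conditional probability at least $\frac12$ that $\xi_{-l-1}\le a$. If this happens, no later index is counted. Hence $\mathbb E[M\mid W_0,W_1]\le2$.

Also $\mathbb E\xi_0^+\le I_t+1/e\le EI+1$, because $-r\ln r\le1/e$. Combining these bounds with (B.1) and (B.2) proves the lemma. ∎

**Proof of Lemma 3.4.** Let
$$H_t(y,z)=\Big\|\sqrt{r_t(y,\cdot)}-\sqrt{r_t(z,\cdot)}\Big\|,\qquad d(y,z)^2=\sum_{t\ge1}H_t(y,z)^2 .$$
Then $e^{-\lambda(y)}=\int(1+d(y,z)^2/2)^{-k/2}\nu(dz)$. Hellinger distance contracts under Markov kernels, so $H_t$ is nonincreasing in $t$.

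*Step 1: choosing a scale.* Fix $y$ with $\lambda(y)<\infty$, and put
$$B_j=\{z:H_{2^j}(y,z)^2\le1/8\},\qquad j\ge0.$$
These sets increase with $j$, and $d(y,z)^2\ge2^j/8$ outside $B_j$. In particular, $d(y,z)=\infty$ outside their union. Splitting the integral according to the first $B_j$ that contains $z$ gives
$$e^{-\lambda(y)}\le\sum_{j\ge0}(32\cdot2^{-j})^{k/2}\,\nu(B_j).$$
Since $\sum_{j\ge0}(j+2)^{-2}<1$, some term is at least $e^{-\lambda(y)}(j+2)^{-2}$. Let $j=j(y)$ be the first such index, and define
$$a(y)=\Big\lceil\ln\frac8{\nu(B_j)}\Big\rceil\ge3,\qquad s(y)=a(y)+\frac k2\,j\ln2 .$$
Then $j+2\le3s$ and $s\le\lambda+\frac k2\ln32+\ln8+1+2\ln(j+2)$. Consequently
$$s-2\ln s\le\lambda+7.1\,k.\tag{B.3}$$

*Step 2: bounding the median.* Put $t=2^j$ and $E=\{z:r_t(y,z)>e^a\}$. By Markov's inequality, $\nu(E)\le e^{-a}\le\nu(B_j)/8$.

Suppose that $R^t(y,E)>\frac12$. For $z\in B_j$, the triangle inequality in $L^2(E,\nu)$ gives
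$$\sqrt{R^t(z,E)}>\frac1{\sqrt2}-\frac1{\sqrt8}=\frac1{\sqrt8}.$$
Stationarity then gives $\nu(E)=\int R^t(z,E)\,\nu(dz)>\nu(B_j)/8$, a contradiction. Thus $y$ satisfies the condition of Lemma B.1 with $a=a(y)$ and $t=2^{j(y)}$.

*Step 3: summing over the states.* Let
$$\Omega=\{y:\lambda(y)<\infty,\ s(y)\le D_1(y)+3\}.$$
Define $\bar s=s$ on $\Omega$ and $\bar s=D_1+3$ elsewhere. Then $3\le\bar s\le D_1+3$, so $\mathbb E\ln\bar s\le\ell$. The function $x-2\ln x$ increases on $[2,\infty)$, so (B.3) holds everywhere with $\bar s$ in place of $s$. Therefore
$$\mathbb E\bar s\le\mathbb E\lambda+7.1\,k+2\ell.\tag{B.4}$$

Partition $\Omega$ into the sets $A_{a,j}$ on which $(a(y),j(y))=(a,j)$. On $A_{a,j}$, use the time $m_{a,j}2^j$ in (2.4), where
$$m_{a,j}=\lceil EI+1\rceil\,a^2(j+2)^2.$$
On this set, $\ln m_{a,j}\le\ell+4\ln\bar s+2.2$. Outside $\Omega$, use the time $1$, whose cost is $D_1\le\bar s$. Applying Lemma B.1 to each $A_{a,j}$ gives
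$$\Lambda_k\le\mathbb E\bar s+\Big(1+\frac k2\Big)(5\ell+2.2)+2\sum_{a\ge3,\;j\ge0}\frac1{a^2(j+2)^2}.$$
The last term is less than $0.6$. Insert (B.4) and use $k\ge1$ to obtain $\Lambda_k\le\mathbb E\lambda+k(9.5\ell+11)$. ∎

## Appendix C. Singular values and causal emergence

**Proof of Theorem 5.1.** (1) *Upper bound.* Fix a normalized macro system and an $m$ with $\gamma=1-\zeta_{m+1}^2>0$. We may assume $m\le\dim L^2(\nu)$, since a larger $m$ only increases the bound.

Let $\Pi$ be the projection onto $e_1,\dots,e_m$. Its kernel is $\Pi(y,z)=\sum_{i\le m}e_i(y)e_i(z)$. Put $\pi(y)=\Pi(y,y)$, so that $\pi\ge1$ and $\mathbb E\pi(Y)=m$. Every $f\in L^2(\nu)$ satisfies $\|f-\Pi f\|^2\le\mathcal E(f)/\gamma$.

For $j\ge0$, let $b_j^2=4k2^j/\gamma$, draw $\omega\sim\mathcal N(0,b_j^{-2}I)$, and put $f_\omega=\exp(\mathrm i\,\omega\cdot\phi)$. Then $\mathbb E_\omega\mathcal E(f_\omega)\le k/b_j^2$, and
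$$\rho_j(y,z):=\mathbb E_\omega\big[\overline{f_\omega(y)}f_\omega(z)\big]=\exp\Big(-\frac{|\phi(y)-\phi(z)|^2}{2b_j^2}\Big).$$
The function
$$\eta_j(y)=1-\int\Pi(y,z)\rho_j(y,z)\,\nu(dz)=\mathbb E_\omega\big[\overline{f_\omega(y)}\,(f_\omega-\Pi f_\omega)(y)\big]$$
therefore satisfies $\mathbb E\eta_j(Y)^2\le k/(\gamma b_j^2)=2^{-j}/4$.

Let $J_0(y)$ be the first $j$ with $|\eta_j(y)|\le\frac12$. Then $\mathbb P(J_0>j)\le2^{-j}$, so $\mathbb EJ_0\le2$. For $j=J_0(y)$, the Cauchy–Schwarz inequality gives
$$\int\rho_j(y,z)^2\,\nu(dz)\ge\frac1{4\pi(y)}.$$
Outside the set
$$B(y)=\{z:|\phi(y)-\phi(z)|^2\le b_j^2\ln(8\pi(y))\},$$
the integrand is at most $1/(8\pi(y))$. Hence $\nu(B(y))\ge1/(8\pi(y))$.

Apply Lemma 3.1 with
$$Q(y,\cdot)=\nu(\cdot\mid B(y)),\qquad J=J_0+\big\lceil\log_2\ln(8\pi(Y))\big\rceil,\qquad v=4/\gamma.$$
Its hypothesis holds because $|\phi(Y)-\phi(Z)|^2\le kv2^J$. By Jensen's inequality, $\mathbb ED_{KL}(Q(Y,\cdot)\|\nu)\le\ln8m$ and $\mathbb EJ\le3+\log_2\ln8m$. The lemma gives $EI_M\le\theta_m+Ck\ln\ln8m$.

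(2) *Lower bound.* For $a\ge1$, put $\gamma_a=1-\zeta_{2^a}^2$. If $\zeta_{2^a}>0$, let $n_a\ge2^a$ be the number of indices $i$ with $\zeta_i\ge\zeta_{2^a}$, and define
$$\Psi_a=n_a^{-1/2}(e_1,\dots,e_{n_a}).$$
By homogeneity, $|\Psi_a|=1$. Moreover, $\mathcal E(\Psi_a)\le\gamma_a$ and
$$\int\langle\Psi_a(y),\Psi_a(z)\rangle^2\,\nu(dz)=\frac1{n_a}.$$
On the set $C_a=\{z:|\Psi_a(y)-\Psi_a(z)|\le1\}$ the inner product is at least $\frac12$, so $\nu(C_a)\le4\cdot2^{-a}$. This bound also holds for $C_0=\mathcal X$.

Take $\epsilon>0$ and $A\ge0$ with $\zeta_{2^A}>0$, and set
$$\Phi=\Big(\frac{\Psi_a}{a\sqrt{\gamma_a+\epsilon}}\Big)_{1\le a\le A}.$$
Then $\mathcal E(\Phi)\le\sum_a a^{-2}<2$. Splitting according to the first $a$ with $z\notin C_a$ gives
$$e^{-\lambda_\Phi(y)}\le\sum_{a=1}^A8\cdot2^{-a}\big(2a^2(\gamma_a+\epsilon)\big)^{k/2}+4\cdot2^{-A}.$$

Apply Lemma 3.2 and let $\epsilon\to0$. If $K$ has infinite rank, let $A\to\infty$. Otherwise take the largest admissible $A$; then $\gamma_{A+1}=1$, and the remainder $4\cdot2^{-A}$ is at most the term with index $A+1$. In both cases,
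$$k\mathcal J_k^*\ge-\ln\sum_{a\ge1}2^{-a}a^k\gamma_a^{k/2}-O(k)\ge\inf_{a\ge1}\Big[a\ln2+\frac k2\ln\frac1{\gamma_a}-(k+2)\ln a\Big]-O(k).$$
For $m=2^a-1$, the first two terms in the bracket sum to at least $\theta_m$, and $\ln a\le2\ln\ln8m$. Since $\ln\ln8m\ge\ln\ln8>0$, the term $O(k)$ can be absorbed by increasing $C$. ∎
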